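# Wide Discriminators Make First-Order GAN Dynamics Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

In the GMM-GAN of Li, Mądry, Peebles and Schmidt, a mixture of two univariate Gaussians is trained against a discriminator made of two intervals. Training converges if the discriminator is always optimal, and often fails if it takes gradient steps. We ask what happens when the discriminator has more intervals than it needs. Extra intervals leave the optimal discriminator unchanged, but we prove that they remove the failure. With enough of them, simultaneous projected gradient descent-ascent learns the target from every initial generator with distinct means, at any prescribed ratio of the two step sizes. This holds for all uniform mixtures of two distinct unit-variance Gaussians, and for well-separated uniform mixtures with any number of components. With a step size schedule, accuracy $\delta$ takes only $O(\log(1/\delta))$ intervals and iterations.

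## 1 Introduction

A Generative Adversarial Network (GAN) fits a generator to data by playing it against a discriminator (Goodfellow et al., 2014). The usual justification assumes that the discriminator responds optimally, whereas in practice both players take gradient steps.

Li et al. (2018) isolated this discrepancy in a small model, the GMM-GAN. They proved global convergence with an optimal discriminator, and showed by simulation that first-order discriminators frequently fail, even with unrolling. They identified *discriminator collapse* as a cause: the intervals of the discriminator shrink to points, and the generator stops receiving a gradient. They expected such failures to persist for other natural first-order dynamics.

Their discriminator has exactly as many intervals as an optimal response requires. We show that with many more intervals, the same loss and the same gradients lead to global convergence. We use no regularization, momentum, unrolling or restarts. The discriminator does not even have to be the faster player.

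We also go beyond two components. For well-separated uniform mixtures of $k$ Gaussians, we prove that the total variation distance has no spurious critical point with distinct means, and that nearby means repel each other. The likelihood behaves differently: it has bad local maxima for well-separated uniform mixtures as soon as $k=3$ (Jin et al., 2016).

## 2 Adversarial Dynamics and Redundant Parameters

A GAN with loss $L$ tries to minimize $V(\mu)=\sup_z L(\mu,z)$, where $\mu$ and $z$ are the parameters of the two players. Once the discriminator class contains a best response among all test functions, enlarging it has no effect on $V$. An analysis of optimal discriminators therefore cannot see any benefit from further parameters. Gradient dynamics do depend on them, which leads to our question:

> *Can redundant intervals make a first-order discriminator behave like an optimal one?*

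There is a reason to doubt this. Against a fixed generator, every interval in a region where the generator has too much mass collapses, however many intervals there are. Intervals in the other regions fuse. A wide discriminator thus soon represents the same kind of set as a narrow one. The answer depends on what happens to the collapsed endpoints when the generator moves.

## 3 A Wide Version of the GMM-GAN

**Generators.** For $\mu_1<\dots<\mu_k$, let $G_\mu=\frac1k\sum_i\mathcal N(\mu_i,1)$. The target is $G_a$ for an unknown vector $a$. We write $\varphi$ for the standard normal density and set
$$F_\mu(x)=\sum_{i=1}^k\big(\varphi(x-a_i)-\varphi(x-\mu_i)\big).$$

**Loss function.** For $A\subseteq\mathbb R$, let $Q_A(u)=\int_A\varphi(x-u)\,dx$ and
$$L(\mu,A)=\int_AF_\mu=\sum_i\big(Q_A(a_i)-Q_A(\mu_i)\big).$$
This is the GMM-GAN loss up to an additive constant and a factor $k$, which only rescales the step sizes. The optimal discriminator is $A^*(\mu)=\{F_\mu>0\}$, and its value is $V(\mu)=k\,d_{\rm TV}(G_a,G_\mu)$.

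**Discriminators.** A discriminator of *width* $N$ has endpoints $z_1\le\dots\le z_{2N}$ and represents the set $A(z)=\bigcup_j[z_{2j-1},z_{2j}]$. Since $A^*(\mu)$ has at most $k$ components, width $k$ already gives the value $V$. The original model is $k=N=2$.

**Dynamics.** Write $A_t=A(z^{(t)})$ and $F_t=F_{\mu^{(t)}}$. Simultaneous gradient descent-ascent with step sizes $\eta_g,\eta_d$ is
$$
\mu_i^{(t+1)}=\mu_i^{(t)}+\eta_g\,Q'_{A_t}(\mu_i^{(t)}),\qquad
z^{(t+1)}=\Pi\Big[\big(z_j^{(t)}+(-1)^j\eta_dF_t(z_j^{(t)})\big)_j\Big],\tag{1}
$$
where $\Pi$ is the Euclidean projection onto $\{z_1\le\dots\le z_{2N}\}$.

**The ordering constraint.** Li et al. impose this constraint without specifying how it is maintained, and they regard an interval of length zero as permanently lost. We use projection, the standard choice. For our step sizes, it simply places two endpoints that have crossed at their midpoint (Lemma 2).

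Their trap remains. If all intervals have collapsed at points where $F_\mu<0$, the state is a fixed point of (1) for all step sizes. However, if the generator is still moving and $F_\mu$ becomes positive at a collapsed interval, the gradient reopens that interval. Our results do not cover a variant that deletes collapsed intervals.

## 4 Wide First-Order Dynamics vs. Optimal Discriminators

Fix $k\ge2$, $C\ge4$ and $0<\gamma\le1$. Call $a\in[-C,C]^k$ *admissible* if one of the following holds:

- **(i)** $k=2$ and $a_2-a_1\ge\gamma$.
- **(ii)** $a_{i+1}-a_i\ge\Delta:=c_0\sqrt{\log C}$ for all $i$, where $c_0$ is a sufficiently large absolute constant.

When $C$ is polynomial in $k$, condition (ii) asks for separation of order $\sqrt{\log k}$. Put $\Lambda=C+\sqrt{\log(1/\gamma)}$, so that $e^{O(\Lambda^2)}$ means a polynomial in $e^{C^2}$ and $1/\gamma$. From here on, all implicit constants are absolute.

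**Theorem 1.** *There are $R=O(\Lambda)$ and $B=e^{O(k\Lambda^2)}$, depending only on $k,C,\gamma$, with the following property. Let $a$ be admissible, let $\mu^{(0)}\in[-C,C]^k$ have gaps at least $\gamma$, and let the $2N$ initial endpoints be equally spaced from $-R$ to $R$. Let $0<\delta\le1/2$. Then the dynamics (1) satisfy $d_{\rm TV}(G_a,G_{\mu^{(T)}})\le\delta$ in each of the following settings.*

**(a)** *The step sizes are any constants $\eta_g\le\delta/B$ and $\eta_d\le1/B$. With $\lambda=\eta_d/\eta_g$ and $\tau=\eta_gT$, we have*
$$\tau\ge B\qquad\text{and}\qquad N\ge B\tau\left(\frac{\lambda}{\delta^2}+\frac1{\lambda\delta^4}\right).$$

**(b)** *The step sizes follow the schedule given in Appendix A.2, which depends only on $k,C,\gamma$. The dynamics run for a prescribed number $T\le B\log(1/\delta)$ of steps, and $N\ge B\log(1/\delta)$.*

For $k=2$ and equal step sizes, part (a) gives a first-order discriminator the guarantee that Li et al. proved for an optimal one, with width and running time polynomial in $1/\delta$, $1/\gamma$ and $e^{C^2}$. The ratio $\lambda$ may also be arbitrarily small, at the price of more width. Part (b) improves the dependence on the accuracy from polynomial to logarithmic. The initial endpoints can be random as well (Appendix A.2).

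### 4.1 Analyzing the Wide Dynamics

The first three lemmas concern the discriminator alone and do not involve Gaussians. They apply to any updates
$$z^{(t+1)}=\Pi\big[(z_j^{(t)}+(-1)^jf_t(z_j^{(t)}))_j\big]$$
with continuously differentiable functions $f_t$. We start by showing that the projection acts locally.

**Lemma 2.** *Let $f$ be $1$-Lipschitz, let $z$ be ordered, and let $y_j=z_j+(-1)^jf(z_j)$. Put $m_j=(y_j+y_{j+1})/2$, with $m_0=-\infty$ and $m_{2N}=\infty$. Then $z_j\in[m_{j-1},m_j]$, and $\Pi[y]_j$ is the point of $[m_{j-1},m_j]$ nearest to $y_j$. The pairs with $y_j>y_{j+1}$ are disjoint, and $\Pi$ replaces each by its midpoint while leaving the other coordinates alone.*

The main danger is that repeated growth and collapse might sweep all endpoints out of some region. The next lemma bounds the number that can be removed, independently of $N$.

**Lemma 3 (No holes).** *Suppose $\|f_t\|_\infty,\|f_t'\|_\infty\le s_t\le1$. Let $0<w\le1$, and suppose each subinterval of $[-R,R]$ of length $w$ initially contains more than $26S/w$ endpoints. Then at every time $t$ with $s_0+\dots+s_{t-1}\le S$, each open subinterval of $[-R,R]$ of length $3w$ contains an endpoint.*

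A discriminator without holes quickly finds the globally optimal response to a slowly moving generator.

**Lemma 4 (Tracking).** *Let $f_s=\eta_dF_s$, where $\|F_s'\|_\infty\le M\le1/\eta_d$ and $\|F_s-F_t\|_\infty\le\theta/4$ for $t-n\le s\le t$. Suppose the conclusion of Lemma 3 holds at time $t-n$, with*
$$12wM\le\theta\qquad\text{and}\qquad n\eta_d\theta\ge6w.$$
*Then, up to finitely many points, $A_t$ agrees with $\{F_t>0\}$ on $\{x:|x|\le R-3,\ |F_t(x)|>\theta\}$.*

The remaining lemmas concern the generator. Let
$$\mathcal U=\{\mu\in[-2C,2C]^k:\ \mu_{i+1}-\mu_i\ge\gamma/20\text{ for all }i\}.$$
In all four, $a$ is admissible, $\mu\in\mathcal U\setminus\{a\}$, and $Q=Q_{A^*(\mu)}$. The quantities $R_0=O(\Lambda)$ and $K=e^{-O(\Lambda^2)}$ depend only on $C$ and $\gamma$.

**Lemma 5.** *There is $\alpha=e^{-O(\Lambda^2)}$ such that $V(\mu)\ge2\alpha\|\mu-a\|_1$. On $[-R_0,R_0]$, the positive and negative parts of $F_\mu$ each have integral at least $V(\mu)/2$ and are each nonzero on a set of measure at least $\alpha$.*

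**Lemma 6 (No vanishing gradient).** *We have $\max_i|Q'(\mu_i)|\ge K$.*

**Lemma 7 (Close means repel).** *If $\mu_{i+1}-\mu_i\le\gamma/10$, then $Q''\ge K$ on $[\mu_i,\mu_{i+1}]$.*

**Lemma 8 (No escape).** *If $\mu_k\ge3C/2$, then $Q'(\mu_k)\le-K$. If $\mu_1\le-3C/2$, then $Q'(\mu_1)\ge K$.*

Lemma 6 takes the most work. Separation does not decouple the components, because an exponentially small tail can decide the sign of $F_\mu$ near a well-fitted mean. We therefore compare the errors of different components multiplicatively. This locates either one mean that must move or two neighboring means that must move apart. All proofs are in Appendix A.

## 5 Why do wide discriminators not get stuck?

The following picture is only intuition and is not used in the proofs.

Where $F_\mu<0$, intervals collapse and leave coincident pairs of endpoints behind. Where $F_\mu>0$, the gaps between intervals do the same. These pairs do not affect the loss, but each reopens when the sign of $F_\mu$ changes at its location. A narrow discriminator has to move an endpoint to a newly relevant region, possibly against its gradient. A wide one already has endpoints there.

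Width also supplies speed. If the endpoints are spaced $h$ apart, each needs to travel only about $h$ to switch the discriminator on or off across a whole region. The effective learning rate is thus proportional to $N\eta_d$. On the other hand, left and right endpoints alternate and move in opposite directions, so their net transport nearly cancels and does not grow with $N$. These two effects account for the terms $1/\lambda$ and $\lambda$ in Theorem 1(a).

## 6 Related Work

The closest work is Li et al. (2018). For $k=2$, Lemmas 6–8 are quantitative counterparts of their gradient, mode collapse and divergence lemmas, and we use their idea of counting the zeros of $F_\mu$. We prove these versions because we need margins that survive an inexact discriminator. Our main additions are the analysis of the wide discriminator and the case of $k$ components.

Balaji et al. (2021) prove global convergence of descent-ascent with an overparameterized generator. Their discriminator is linear in its parameters and regularized, so its problem is strongly concave. Lei et al. (2020) and Farnia et al. (2020) obtain guarantees with discriminators designed for one-layer generators and Gaussian mixtures, respectively. We keep a generator of minimal size and an unregularized discriminator that has bad local optima.

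The idea of a fast discriminator tracking a slow generator comes from two-timescale analyses (Heusel et al., 2017; Lin et al., 2020). These give local convergence, or stationarity under concavity. Here the timescales are separated by width. That small parameter changes in a wide model can produce large changes in its output is familiar from lazy training (Chizat et al., 2019). Following particles through test functions, as in Lemma 3, is standard in mean-field analyses such as Domingo-Enrich et al. (2020). Lemma 2 is a special case of pooling adjacent violators (Ayer et al., 1955).

For the likelihood, Jin et al. (2016) show that randomly initialized EM can fail with probability $1-e^{-\Omega(k)}$ on well-separated uniform mixtures. Balanov and Bendory (2026) prove that univariate EM converges globally, without separation, when the weights are also trained. They too split coincident means through the positive curvature of a Gaussian convolution, as in Lemma 7. Their argument uses the extra stationarity conditions that free weights provide, which are unavailable with our fixed weights.

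## 7 Conclusions

In the GMM-GAN, a sufficiently wide first-order discriminator obtains the convergence guarantee of an optimal one, and this guarantee extends to any number of well-separated components. Individual intervals still collapse, but enough endpoints remain in every region for the discriminator to recover.

Our results use population gradients and hold over a time horizon that grows with the width. We have not optimized the constants. We do not know whether a fixed width can give convergence over an infinite horizon, or whether separation is needed for $k\ge3$.

## A Omitted Proofs

### A.1 Setup and Basic Facts

In case (ii) we have $2C\ge\Delta\ge c_0$. By taking $c_0$ large, we may therefore assume in that case that $C$ and $\Delta$ exceed any given absolute constant, and that
$$e^{-\Delta^2/1000}\le C^{-10}.$$
In both cases $k\le C$. We take $K\le\alpha\le1$ and $R_0\ge4C$.

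The functions $\varphi,\varphi',\varphi'',Q_A',Q_A''$ are all bounded by $1/2$ in absolute value. Hence
$$\|F_\mu-F_\nu\|_\infty,\quad \|F_\mu'-F_\nu'\|_\infty,\quad |V(\mu)-V(\nu)|\ \le\ \|\mu-\nu\|_1.\tag{2}$$

The function $F_\mu/\varphi$ is an exponential sum with exponents $a_i$ and $\mu_i$. We use two known facts about sums $P(x)=\sum_{j=1}^nc_je^{\beta_jx}$ with nonzero real coefficients and $\beta_1<\dots<\beta_n$.

**Fact 9 (Descartes' rule).** *The number of real zeros of $P$, with multiplicity, is at most the number of sign changes in $c_1,\dots,c_n$.*

**Fact 10 (Nazarov, 1993).** *There is an absolute constant $c\ge1$ such that, for every bounded interval $I$ and every $E\subseteq I$ of positive measure,*
$$\sup_I|P|\le e^{|I|\max_j|\beta_j|}\left(\frac{c|I|}{|E|}\right)^{n-1}\sup_E|P|.$$

### A.2 Proof of Theorem 1 given the Lemmas

**Parameters.** Let $\xi=K/(8k)$. Choose $R=O(\Lambda)$ with $R\ge R_0+3$ and
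$$\int_{|x|>R-3}\big(|\varphi'(x-u)|+|\varphi''(x-u)|\big)\,dx\le\xi/2\qquad\text{for }|u|\le2C.\tag{3}$$

For $\mu\in\mathcal U\setminus\{a\}$ and a number $B_0\ge1$, define
$$E(\mu)=\{x\in[-R,R]:|F_\mu(x)|\le2V(\mu)/B_0\}.$$
Lemma 5 gives $\sup_{[-R,R]}|F_\mu/\varphi|\ge V(\mu)/(4R)$. If $E(\mu)$ has positive measure, Fact 10 then yields
$$\frac1{4R}\le e^{4CR}\left(\frac{2cR}{|E(\mu)|}\right)^{2k-1}\frac{2}{B_0\varphi(R)}.$$
We can therefore fix $B_0=e^{O(k\Lambda^2)}$ so that $|E(\mu)|\le\xi$ always holds.

**Stages.** Call $\mu$ *central* if it lies in $[-3C/2,3C/2]^k$ and has gaps at least $\gamma/2$. The initial generator is central, as is every $\mu$ with $\|\mu-a\|_1\le\gamma/4$.

A *stage* starts at a central point with $V\le v$ and has a goal $0<\varepsilon\le\min(v,K\gamma/4)$. Set $\theta=\varepsilon/B_0$ and $M=2v/K$. The stage consists of $T'$ steps with constant step sizes satisfying
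$$\eta_g\le\frac{\theta}{8k},\qquad\eta_d\le\frac1M,\qquad\eta_gT'\ge\frac{20v}{K^2}.$$
Its *resolution* is
$$w=\min\left(\frac{\theta}{12M},\ \frac{\eta_d}{\eta_g}\cdot\frac{\theta^2}{48k}\right).$$
Let $S$ be the sum of $\eta_dM$ over all steps of all stages. We assume for every stage that
$$N\ge60R(S+w)/w^2.\tag{4}$$
Then each subinterval of $[-R,R]$ of length $w$ initially contains at least $Nw/(2R)-1>26S/w$ endpoints.

**Claim.** *Throughout a stage, $\mu\in\mathcal U$ and $V\le2v$. The stage ends at a central point with $V\le\varepsilon$.*

We prove the first assertion by induction on time. While it holds, (2) and Lemma 5 give $\|F_t\|_\infty,\|F_t'\|_\infty\le M$, so Lemma 3 remains in force.

Each step moves $\mu$ by at most $k\eta_g$ in $\ell_1$. Let $n=\lfloor\theta/(4k\eta_g)\rfloor$, so that $n\ge\theta/(8k\eta_g)$. Any $n$ consecutive steps move $\mu$ by at most $\theta/4\le\gamma/16$. This proves the first assertion for the first $n$ steps. It also shows, together with (2) and the definition of $w$, that Lemma 4 applies from then on. Consider a later step from $\mu=\mu^{(t)}$ to $\mu'$.

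*Case 1: $V(\mu)<\varepsilon/2$.* Lemma 5 gives $\|\mu-a\|_1\le\gamma/8$. Hence $\mu'$ is central, and $V(\mu')\le\varepsilon$ by (2).

*Case 2: $V(\mu)\ge\varepsilon/2$.* Now $|F_t|>\theta$ on $[-R,R]\setminus E(\mu)$. By Lemma 4 and (2), the sets $A_t$, $A^*(\mu)$ and $A^*(\mu')$ agree almost everywhere on $[-R+3,R-3]\setminus E(\mu)$. By (3), the first derivatives of the three corresponding functions $Q_A$ differ pairwise by at most $\xi$ on $[-2C,2C]$. The same holds for their second derivatives.

The step multiplies each gap $\mu_{i+1}-\mu_i$ by $1$ plus $\eta_g$ times the average of $Q_{A_t}''$ over that gap. A gap of at most $\gamma/10$ therefore grows, by Lemma 7. A larger gap keeps at least half its length. Lemma 8 keeps the extreme means in $[-2C,2C]$. Thus $\mu'\in\mathcal U$.

Let $g_i=Q'_{A_t}(\mu_i)$. Lemma 6 gives $\|g\|_2\ge K/2$. Since $V(\mu)\ge L(\mu,A^*(\mu'))$, Taylor's theorem gives
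$$
\begin{aligned}
V(\mu')-V(\mu)&\le-\sum_i\big(Q_{A^*(\mu')}(\mu_i+\eta_gg_i)-Q_{A^*(\mu')}(\mu_i)\big)\\
&\le-\eta_g\|g\|_2^2+\eta_g\xi\sqrt k\,\|g\|_2+\tfrac14\eta_g^2\|g\|_2^2\\
&\le-\eta_gK^2/8.
\end{aligned}
$$

This completes the induction. Since $(T'-n)\eta_gK^2/8>2v$, Case 1 must occur at some step, and $V\le\varepsilon$ from then on. The final point is central by Lemma 5. The claim follows.

**Part (a).** Use a single stage with $v=k$ and $\varepsilon=\delta K\gamma/4$. Here $S=\lambda\tau M\ge w$. Thus (4) holds if
$$N\ge120R\lambda\tau M\left(\frac{144M^2}{\theta^2}+\frac{(48k)^2}{\lambda^2\theta^4}\right).$$
We have $M=e^{O(\Lambda^2)}$ and $\theta=\delta e^{-O(k\Lambda^2)}$. All requirements of the stage therefore follow from the hypotheses, for a suitable $B=e^{O(k\Lambda^2)}$.

**Part (b).** The first stage has $v=k$ and $\varepsilon=K\gamma/4$. Each later stage takes the preceding goal as its $v$ and has $\varepsilon=v/2$. In every stage, use
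$$\eta_g=\frac{\theta}{8k},\qquad\eta_d=\frac1M,\qquad T'=\left\lceil\frac{160kB_0v}{K^2\varepsilon}\right\rceil.$$
Then $w=K\varepsilon/(24B_0v)$. Since $v/\varepsilon=e^{O(\Lambda^2)}$, both $T'$ and $1/w$ are $e^{O(k\Lambda^2)}$, uniformly over the stages.

After $1+\lceil\log_2(1/\delta)\rceil$ stages we have $V\le\delta$. Moreover $S=T\le e^{O(k\Lambda^2)}\log(1/\delta)$, so (4) follows from $N\ge B\log(1/\delta)$ for a suitable $B$. ∎

*Random endpoints.* Equal spacing was used only to count endpoints in intervals of length $w$. Suppose we instead sort $2N$ independent uniform points of $[-R,R]$. By a Chernoff bound on cells of length $w/2$, every such interval contains at least $Nw/(4R)$ points, except with probability at most $(4R/w)e^{-Nw/(16R)}$. At most two values of $w$ occur in the proof. Outside the corresponding events, the theorem holds with the required width doubled.

### A.3 Proof of Lemma 2

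The Lipschitz condition gives
$$\left|m_j-\frac{z_j+z_{j+1}}2\right|=\frac{|f(z_j)-f(z_{j+1})|}2\le\frac{z_{j+1}-z_j}2.$$
Thus $z_j\le m_j\le z_{j+1}$.

The conditions $y_j>y_{j+1}$, $y_j>m_j$ and $y_{j+1}<m_j$ are equivalent. No $y_j$ can be both above $m_j$ and below $m_{j-1}$, so the inverted pairs are disjoint. Averaging these pairs is therefore the same as moving each $y_j$ to the nearest point of $[m_{j-1},m_j]$, and the result is ordered.

This result is the projection of $y$ onto the larger cone that imposes only the constraints of the inverted pairs. Since it lies in the smaller cone, it equals $\Pi[y]$. ∎

### A.4 Proof of Lemma 3

Fix an open subinterval of $[-R,R]$ of length $3w$. Choose a piecewise quadratic $C^1$ function $\chi:\mathbb R\to[0,1]$ that vanishes outside it, equals $1$ on its middle third, and satisfies $\int|\chi'|=2$ and $\int|\chi''|=8/w$.

Consider one step from $z$ to $z'=\Pi[y]$, with $f=f_t$ and $s=s_t$. By Lemma 2, the segments joining $z_j$ to $z'_j$ have disjoint interiors and lengths at most $s$. Also
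$$\sum_j\chi'(z'_j)(z'_j-y_j)=0,$$
because the two terms from each averaged pair cancel. Consequently
$$
\begin{aligned}
\sum_j\big(\chi(z'_j)-\chi(z_j)\big)&=\sum_j\chi'(z'_j)(z'_j-z_j)+e_1\\
&=\sum_j(-1)^j\chi'(z'_j)f(z_j)+e_1\\
&=\sum_j(-1)^j\chi'(z_j)f(z_j)+e_1+e_2,
\end{aligned}
$$
where $|e_1|,|e_2|\le s\int|\chi''|$ by the disjointness of the segments.

The last sum equals $\int_{A(z)}(\chi'f)'$, whose absolute value is at most $s(8/w+2)$. So one step changes $\sum_j\chi(z_j)$ by at most $26s/w$. This sum initially exceeds $26S/w$, and hence stays positive. ∎

### A.5 Proof of Lemma 4

Suppose $|x|\le R-3$ and $F_t(x)>\theta$. Then $F_s>\theta/2$ on $[x-3w,x+3w]$ for $t-n\le s\le t$.

First, $x\in A_s$ implies $x\in A_{s+1}$. Indeed, suppose $z_j\le x\le z_{j+1}$ with $j$ odd. The maps $u\mapsto u\pm f_s(u)$ are nondecreasing, so $y_j<x<y_{j+1}$. By Lemma 2, each new endpoint lies between its old value and its unprojected value. Hence $z'_j\le x\le z'_{j+1}$.

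It remains to exclude that $x\notin A_s$ for all $s\in[t-n,t]$. In that case, at time $t-n$, the point $x$ lies in a gap $(z_j,z_{j+1})$ with $j$ even and both ends within $3w$ of $x$. After one step, Lemma 2 gives
$$z'_{j-1}\le z_j<x<z_{j+1}\le z'_{j+2}.$$
So $x$ must lie in the gap with the same index. This gap is nonempty, which means that its ends were not averaged together. By Lemma 2, each end has then moved inward by more than $\eta_d\theta/2$. After $n$ such steps, the length of the gap would be less than $6w-n\eta_d\theta\le0$, a contradiction.

If $F_t(x)<-\theta$, apply the same argument to the union of the closed gaps, including the two unbounded ones. This union meets $A_t$ in finitely many points. ∎

### A.6 Proof of Lemma 5

Call an index $i$ *positive* if $\mu_i>a_i$ and *negative* if $\mu_i<a_i$. Indices with $\mu_i=a_i$ cancel in $F=F_\mu$, and we discard them here and in Section A.7. Let $I_i$ be the segment between $a_i$ and $\mu_i$, and let $d=\|\mu-a\|_1$.

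Suppose consecutive remaining indices $p<q$ have opposite signs. Then an open interval separates the segments of index at most $p$ from those of index at least $q$. If $p$ is positive, this is the *generator gap* $(\mu_p,\mu_q)$. If $p$ is negative, it is the *target gap* $(a_p,a_q)$.

Let $h$ be the monic polynomial with one root at the midpoint of each such gap. On the segments, each linear factor has absolute value at least $\gamma/40$. At any point of a segment, at most one factor has absolute value below $1$. For $k=2$ this is immediate. In case (ii) it holds because the two kinds of gaps alternate and target gaps have length at least $\Delta\ge2$. Thus $|h|\ge\gamma/40$ on the segments.

The integrals $\int_{a_i}^{\mu_i}h$ all have the same sign. With $H(u)=\int_0^uh$, it follows that
$$\Big|\sum_i\big(H(a_i)-H(\mu_i)\big)\Big|\ge\gamma d/40.$$
Put $\widetilde H(x)=\mathbb E\,H(x+\mathrm iZ)$ for a standard normal $Z$. The mean value property of polynomials gives $\int\widetilde H(x)\varphi(x-u)\,dx=H(u)$. Therefore
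$$\Big|\int\widetilde HF\Big|\ge\gamma d/40.$$

Since $|H(\zeta)|\le(|\zeta|+2C)^k$ and $k\le C$, Minkowski's inequality gives $|\widetilde H(x)|\le(|x|+3C)^C$. For $|x|\ge4C$, this bound is at most $e^{C|x|}$, and also $|F(x)|\le d\,e^{-x^2/16}$. We can thus choose $R_1=O(\Lambda)$, with $R_1\ge4C$, so that $\int_{|x|>R_1}|\widetilde HF|\le\gamma d/80$. Then
$$V(\mu)=\frac12\int|F|\ge2\alpha d,\qquad\text{where }\alpha=\frac{\gamma e^{-CR_1}}{320}.$$

Finally, choose $R_0=O(\Lambda)$ so that $\int_{|x|>R_0}|F|\le\alpha d$. Both parts of $F$ then have integral at least $V(\mu)/2\ge\alpha d$ on $[-R_0,R_0]$. Since $|F|\le d$, the bound on the measures follows. ∎

We record a consequence. Let $J\subseteq[-2C,2C]$ be a closed interval or a point, disjoint from $A^*=A^*(\mu)$, and let $y=\operatorname{dist}(x,J)$. A subset of $A^*$ of measure at least $\alpha/2$ has $\alpha/4\le y\le2R_0$. Hence
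$$\int_{A^*}y\varphi(y)\,dx\ge\frac{\alpha^2\varphi(2R_0)}8=e^{-O(\Lambda^2)}.\tag{5}$$

### A.7 Proof of Lemma 6

Recall that $Q'(u)=\int_{A^*}(x-u)\varphi(x-u)\,dx$.

**Case (i).** Suppose no index is negative, and let $b$ be the largest $\mu_i$ with $i$ positive. Then $F<0$ on $[b,\infty)$, and (5) bounds $-Q'(b)$ from below. The case with no positive index is symmetric.

Otherwise, $a_1<\mu_1<\mu_2<a_2$ or $\mu_1<a_1<a_2<\mu_2$. By Fact 9, $F$ has at most two zeros. One of $\{F>0\}$ and $\{F<0\}$ is therefore an interval or half-line $(\ell,r)$, and
$$|Q'(u)|=|\varphi(u-\ell)-\varphi(u-r)|.$$
By Lemma 5, $r-\ell\ge\alpha$ and one of $\ell,r$ lies in $[-R_0,R_0]$. For a half-line, we get $|Q'(\mu_1)|\ge\varphi(2R_0)$. For a bounded interval, some $\mu_i$ is at distance at least $\gamma/40$ from its midpoint, and then
$$|Q'(\mu_i)|\ge\varphi(2R_0)\big(1-e^{-\alpha\gamma/40}\big).$$

**Case (ii).** Write $F=\sum_iD_i$, where
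$$D_i(x)=\varphi(x-a_i)-\varphi(x-\mu_i)=\int_{a_i}^{\mu_i}(u-x)\varphi(u-x)\,du.$$
We measure the size of $D_i$ by
$$\Psi_i(x)=\int_{I_i}\psi(x-u)\,du,\qquad\text{where }\psi(v)=\sqrt{2+v^2}\,\varphi(v).$$
Then $|D_i|\le\Psi_i$. Direct calculation gives
$$\varphi\le\psi\le1,\qquad\int\psi\le2,\qquad|(\log\psi)'(v)|\le|v|,\qquad(\log\psi)''\le-\tfrac12,$$
and
$$|v|\varphi(v)>\frac s2\,\psi(v)\qquad\text{whenever }|v|\ge s,\ \ 0<s\le1.\tag{6}$$

*Step 1: finding a dominant group.* The target gaps cut the indices into groups. Each group is a run of positive indices followed by a run of negative ones. Only the first group can lack positive indices, and only the last can lack negative ones.

At a target gap $(a_p,a_q)$, consider the ratio
$$\rho(x)=\frac{\sum_{i\ge q}\Psi_i(x)}{\sum_{i\le p}\Psi_i(x)}.$$
The segments in the numerator lie to the right of $a_q$, and those in the denominator lie to the left of $a_p$. So
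$$(\log\rho)'(x)\ge(\log\psi)'(x-a_q)-(\log\psi)'(x-a_p)\ge\Delta/2.$$

Let $\kappa=e^{-\Delta^2/8}$. If $\rho\le1$ at the midpoint of the gap, then $\rho\le\kappa$ on $(-\infty,a_p+\Delta/4]$, and we say that the gap points left. Otherwise $1/\rho\le\kappa$ on $[a_q-\Delta/4,\infty)$, and the gap points right. Choose the group just before the first gap that points left, or the last group if there is no such gap. Every target gap bordering this group points toward it.

By reflection, assume that the group has a positive index. Let $p$ now denote its last positive index, and put $b=\mu_p$. If the group has a negative index, let $q$ be the first one and put $b'=\mu_q$. If not, it is the last group, and we put $b'=\infty$.

Let $X,Y,Z$ be the sums of the $\Psi_i$ before, in and after the group. On $[b-2,b'+2]$ we have $X\le\kappa(Y+Z)$ and $Z\le\kappa(X+Y)$, so
$$X+Z\le3\kappa Y.\tag{7}$$

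Put $D=b'-b$. If $D$ is finite and $A^*$ avoids $[b,b']$, then with $y=\operatorname{dist}(x,[b,b'])$ we have
$$Q'(b')-Q'(b)=\int_{A^*}y\varphi(y)\big(1-\sigma(y)\big)\,dx,\tag{8}$$
where
$$\sigma(y)=\frac{(y+D)\varphi(y+D)}{y\varphi(y)}=\Big(1+\frac Dy\Big)e^{-Dy-D^2/2}.$$

*Step 2: the case $D\le\Delta/8$.* By reflection, assume that $a_q-b'\ge b-a_p$. Then $a_q-b'\ge7\Delta/16$.

Let $x\in[b-2,b'+2]$. Every target mean other than $a_p$ is at distance at least $\Delta/3$ from $x$. Together these means contribute at most
$$k\varphi(\Delta/3)\le0.01\,\varphi(\Delta/7)\le0.01\,\varphi(x-b')$$
to $F(x)$. So if $x\in A^*$, then
$$\varphi(x-b)+0.99\,\varphi(x-b')<\varphi(x-a_p).\tag{9}$$
Since $a_p<b$, this forces $x<b$. In particular, (8) applies.

For $y\ge1$ we have $\sigma(y)\le e^{-D^2/2}$. For a point of $A^*$ with $y<1$, put $u=e^{-y^2/2}>0.6$ and $v=e^{-(y+D)^2/2}$. By (9), $u+0.99v<1$. Hence
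$$v^2\log(1/v)\le v/e\le0.38(1-u),$$
while
$$u^2\log(1/u)\ge\tfrac12u^2(3-u)(1-u)\ge0.43(1-u).$$
The ratio of the two left sides is $\sigma(y)^2$, so $\sigma(y)\le0.95$.

Since $D\ge\gamma/20$, we have $1-\sigma=\Omega(\gamma^2)$ on all of $A^*$. Equations (5) and (8) now give the lemma.

*Step 3: the case $D>\Delta/8$.* Let $x\in[b-2,b'-1]$, and let $i\ne p$ belong to the group. We claim that $D_i(x)\le-\Psi_i(x)/40$. If $i$ is negative, or if it is positive with $\mu_i\le x-1$, this follows from (6). Otherwise $|x-\mu_i|\le2$ and $x-a_i\ge\Delta-2$. Then $D_i(x)\le\varphi(\Delta-2)-\varphi(2)\le-1/20$, while $\Psi_i\le2$. This proves the claim.

Let $U=Y-\Psi_p$. Combining the claim with (7), we obtain on $[b-2,b'-1]$ that
$$D_p-2U-3\kappa\Psi_p\ \le\ F\ \le\ D_p-U/50+3\kappa\Psi_p.\tag{10}$$
By (6), it follows that $F<0$ on $[b+6\kappa,b'-1]$. If $b'$ is finite, the mirror argument gives $F<0$ on $[b+1,b'-6\kappa]$.

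Set $\omega=C^{-2}$. Suppose first that $A^*$ contains a point $x_1$ with $|x_1-b|\le\omega^2$. By (10),
$$0\le U(x_1)/50<D_p(x_1)+3\kappa\Psi_p(x_1).\tag{11}$$

We first deduce that $b-a_p<4\omega^2$. If not, let $\beta=\min(b-a_p,1)\ge4\omega^2$. Then $\Psi_p\le2\beta$, and
$$-D_p(x_1)=\int_{|b-x_1|}^{x_1-a_p}v\varphi(v)\,dv\ge\int_{\beta/4}^{3\beta/4}v\varphi(v)\,dv\ge\frac{\beta^2}{20}\ge\frac{\omega^2}{10}\Psi_p(x_1).$$
This contradicts (11).

Next, $D_p(x_1)\le\omega^2\Psi_p(x_1)$, so (11) gives $U(x_1)\le100\omega^2\Psi_p(x_1)$. On $[b-1,b+1]$, the logarithmic derivative of each $\Psi_i$ is at most $5C$ in absolute value. Since $e^{30C\omega}\le2$, we obtain $U\le200\omega^2\Psi_p$ on $[b-2\omega,b-\omega]$.

On that interval, (6) and $b-a_p<4\omega^2$ give $D_p\ge\omega\Psi_p/4$. The lower bound in (10) now shows that $[b-2\omega,b-\omega]\subseteq A^*$. To the right of $b$, the set $A^*$ is contained in $[b,b+6\kappa]\cup[b'-1,\infty)$. Therefore
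$$Q'(b)\le-\omega^2\varphi(1)+(6\kappa)^2+\varphi(D-1)\le-\omega^2/5,$$
which suffices. The mirror argument applies if $b'$ is finite and $A^*$ contains a point within $\omega^2$ of $b'$.

In the remaining case, $A^*$ avoids $[b-\omega^2,b'+\omega^2]$. If $b'=\infty$, then (5) bounds $-Q'(b)$ from below. Otherwise, on $A^*$ we have
$$\sigma(y)\le(1+DC^4)e^{-D^2/2}\le1/2,$$
and (5) and (8) finish the proof. ∎

### A.8 Proof of Lemma 7

**Case (i).** On $[\mu_1,\mu_2]$ we have
$$F\le\varphi(0)\big(1+e^{-\gamma^2/8}-2e^{-\gamma^2/200}\big)\le-\gamma^2/30.\tag{12}$$
We show that $\{F<0\}$ is an interval or a half-line. If no $a_j$ lies in $(\mu_1,\mu_2)$, the coefficients of $F/\varphi$ have sign pattern $+-+$, $+-$ or $-+$, and this follows from Fact 9.

Otherwise, by reflection, $a_1<\mu_1<a_2<\mu_2$. Put
$$d=a_2-a_1,\qquad d_1=a_2-\mu_1,\qquad d_2=\mu_2-a_2,\qquad v=x-a_2.$$
Here $d\ge\gamma$ and $d_1,d_2\le\gamma/10$. The derivative of $F(x)/\varphi(x-a_1)$ has the sign of $1-E_1-E_2$, where
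$$E_1=(1-d_1/d)\,e^{-d_1v-d_1^2/2},\qquad E_2=(1+d_2/d)\,e^{d_2v-d_2^2/2}.$$
Both terms are positive, and there are three ranges of $v$:

- If $v\ge1$, then $E_2>1$.
- If $-3/\gamma\le v\le1$, then both terms exceed $0.7$.
- If $v\le-3/\gamma$, then $E_1\ge(1-d_1/\gamma)e^{2d_1/\gamma}\ge1$.

The derivative is thus always negative, and $\{F<0\}$ is a half-line.

Write $\{F<0\}=(\ell,r)$. For $u\in[\mu_1,\mu_2]$,
$$Q''(u)=(u-\ell)\varphi(u-\ell)+(r-u)\varphi(r-u),$$
where an infinite endpoint contributes zero. Since $|F'|\le1$, (12) shows that $u-\ell$ and $r-u$ are at least $\gamma^2/30$. One endpoint lies in $[-R_0,R_0]$ by Lemma 5. Hence $Q''(u)\ge\gamma^2\varphi(2R_0)/30$.

**Case (ii).** Separation gives $\sum_j\varphi(x-a_j)\le1.01\,\varphi(0)$ for all $x$. So for $x\in A^*$ and $u\in[\mu_i,\mu_{i+1}]$,
$$2\varphi(|x-u|+0.1)<1.01\,\varphi(0).$$
This implies $|x-u|>1.06$. By Lemma 5,
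$$Q''(u)=\int_{A^*}\big((x-u)^2-1\big)\varphi(x-u)\,dx\ge0.1\,\alpha\,\varphi(2R_0).\qquad∎$$

### A.9 Proof of Lemma 8

Suppose $\mu_k\ge3C/2$. For $x\ge\mu_k$,
$$\sum_j\varphi(x-a_j)\le k\,e^{-C^2/8}\varphi(x-\mu_k)<\varphi(x-\mu_k),$$
because $k\le C$ and $C\ge4$. Hence $A^*\subseteq(-\infty,\mu_k)$, and (5) gives $Q'(\mu_k)\le-K$. The statement for $\mu_1$ follows by reflection. ∎
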